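\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheoremstyle{alstandard}{7pt}{3pt}{\rm}{}{\scshape}{:}{0.5em}{}
\theoremstyle{alstandard}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\overline{\mathbb{C}}_+}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Minimum time headway with unequal actuation delays]{The minimum employable time headway of a platoon with unequal actuation delays is a first-passage time constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For cooperative adaptive cruise control (CACC) with information from $r$ predecessors and a parasitic actuation delay of at most $\tau_0$, the known sufficient time headway is of order $\tau_0/r$. We let every vehicle have its own constant delay $\tau_n\in(0,\tau_0]$. Each vehicle uses only the noise-free motion of itself and of its $r$ predecessors, and string stability means that the $L^2$ gain from the leader's acceleration to the spacing errors is bounded uniformly along the platoon. For every sequence of delays, we prove that the infimum of the string stable headways over all causal control laws is $\mu=\limsup T_n/n$, where $T_n=\tau_n+\min(T_{n-1},\dots,T_{n-r})$. Every larger headway is achieved, without knowledge of any individual delay, by a three-gain CACC law directed at the predecessor that reacts first. For independent, identically distributed delays, $r\mu$ tends to the smallest possible delay as $r\to\infty$. For delays uniform on $(0,\tau_0]$ we obtain $\mu\sim2\tau_0/r^2$. We then consider linear time-invariant laws that are designed without knowing the delays, are stable for all of them, and feed back the vehicle's own acceleration with high-frequency gain below one. For uniform delays, the infimum of the headways at which such a law is mean-square string stable has exact order $\tau_0/r^{3/2}$. The exponents $2$ and $3/2$ also hold for every Lipschitz density $f$ on $[0,\tau_0]$ with $f(0)>f(\tau_0)$.
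\end{abstract}

\maketitle
\raggedbottom

\section{Introduction}\label{sec:intro}

Under a constant time headway policy, a vehicle keeps a gap that grows linearly with its speed. The slope $h_w$, called the time headway, governs the throughput of the lane. It cannot be reduced at will, because a maneuver of the lead vehicle must not produce spacing errors that grow along the platoon. This requirement is called string stability. Vehicle-to-vehicle (V2V) communication helps to meet it. Cooperative adaptive cruise control (CACC) uses the acceleration of the predecessor, and CACC+ uses the motion of $r$ predecessors.

Much work has sought the smallest employable headway. For controllers of prescribed structure and a first-order actuation lag, sufficient headways were found in \cite{darbha,bian,abolfazli,ma2024}. Known actuation delays can be compensated by predictors or absorbed into the spacing policy \cite{bekiaris,wijnbergen}. In \cite{massow}, a smallest time gap is motivated by letting a vehicle copy the delayed acceleration of its predecessor. The work closest to ours is that of Ma, Pagilla and Darbha \cite{ma}. They consider a pure delay that is common to all vehicles and is known only to lie in $(0,\tau_0]$. They show that CACC+ can be made string stable when
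\begin{equation}\label{eq:source}
h_w>\frac{4\tau_0}{(1+r)(1+rk_a)},\qquad 0\le k_a<\frac1r,
\end{equation}
where $k_a$ is the gain on the communicated accelerations. The infimum of this bound over $k_a$ is $2\tau_0/(1+r)$.

A delay that is parasitic and hard to measure will also differ from one vehicle to the next. Heterogeneous strings have been studied from the standpoint of robustness \cite{shaw,rodonyi}. It has also been observed that heterogeneity can help: a suitable spread of delays can enlarge the stable region of a car-following model \cite{szalai}, and random mismatches can promote synchronization \cite{zhang}. We know of no earlier result that determines the minimum headway of a platoon with unequal delays, or that shows such delays to change its order in $r$.

This paper does both. Throughout, vehicles exchange motion information only, measurements are exact, and string stability is a uniform $L^2$ bound on the response of the spacing errors to the leader's acceleration. Our contributions are as follows.
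\begin{enumerate}[(1)]
\item For every sequence of delays, the infimum of the string stable headways over all causal laws is the time constant $\mu$ of a first-passage problem along the platoon (Theorems~\ref{thm:nec} and~\ref{thm:suf}). Every headway above $\mu$ is achieved by a law that needs only $\tau_0$ and a number between $\mu$ and $h_w$.
\item For independent, identically distributed (i.i.d.) delays, $r\mu$ tends to the smallest possible delay as $r\to\infty$. If the delays have a density $f$ that is continuous and positive at $0$, then $\mu\sim2/(f(0)r^2)$ (Theorem~\ref{thm:random}). For uniform delays, $\mu$ is at most $1/r$ times the infimum of \eqref{eq:source}, for every $r$.
\item A linear time-invariant law that is fixed in advance, in the sense of Definition~\ref{def:linear}, cannot single out the fast vehicles, but it still profits from them. Suppose the delays are i.i.d.\ and are either uniform or have a Lipschitz density with $f(0)>f(\tau_0)$. Then the infimum of the headways at which such a law is mean-square string stable has exact order $r^{-3/2}$ (Theorems~\ref{thm:linnec} and~\ref{thm:linsuf}).
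\end{enumerate}

Several ingredients are borrowed. Farnam and Sarlette \cite{farnam} used the finite speed of signals along a chain to obtain impossibility results for nonlinear controllers. Bode integrals were applied to vehicle strings in \cite{seiler} and, with headway and limited communication range, in \cite{middleton}. First-passage percolation goes back to \cite{hammersley}; for one-dimensional graphs, and for the Markov front that exponential weights produce, see \cite{ahlberg,renlund}. The decay of a signal-to-noise ratio in Theorem~\ref{thm:linnec} is in the spirit of \cite{evans}, and treating a random gain as multiplicative noise is standard \cite{elia}. The three-gain law and the estimate \eqref{eq:Dbound} are taken from \cite{ma}.

Section~\ref{sec:prelim} gives the model and the definitions, and Section~\ref{sec:main} contains the main results. Section~\ref{sec:example} works out an example and discusses the assumptions, and Section~\ref{sec:conclusion} concludes. Two longer proofs are placed in the appendices.

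\section{Preliminaries}\label{sec:prelim}

\subsection{Vehicle string model}

The platoon has a leader $V_0$ and followers $V_1,V_2,\dots$. Information flows only backward, so one infinite string covers all platoon lengths. For $t\le0$ the platoon moves steadily at the desired spacing. We write $x_n,v_n,a_n$ for the deviations of the position, velocity and acceleration of $V_n$ from that motion, so all signals vanish for $t\le0$. The leader performs a maneuver $a_0\in L^2(0,\infty)$, and for $n\ge1$,
\begin{equation}\label{eq:model}
\dot x_n=v_n,\qquad \dot v_n=a_n,\qquad a_n(t)=u_n(t-\tau_n),\qquad \tau_n\in(0,\tau_0].
\end{equation}
For a time headway $h_w>0$, the spacing error is
\begin{equation}\label{eq:delta}
\delta_n=x_n-x_{n-1}+h_wv_n.
\end{equation}
Vehicle $V_n$ observes its own motion and that of the vehicles with indices in
\[
I_n=\{\max(0,n-r),\dots,n-1\}.
\]

A control law is \emph{admissible} if, for each $t$, the input $u_n$ on $[0,t]$ is determined by the restrictions of $x_n$ and $x_m$, $m\in I_n$, to $[0,t]$, and the closed loop has a solution for all time. The law may be nonlinear, time-varying and different for each vehicle. It may also depend measurably on all the delays.

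We write $\|\cdot\|$ for the $L^2(0,\infty)$ norm, $\hat x$ for a Laplace transform, $z_+=\max(z,0)$, and $\CC=\{\re s\ge0\}$. Constants $C,c>0$ may change from line to line.

\subsection{Definitions and background results}

With unequal delays there is no single transfer function from $\delta_{n-1}$ to $\delta_n$. As is usual for heterogeneous strings \cite{shaw}, we ask for a bound that is uniform in $n$.

\begin{defi}\label{def:ss}
For given delays, let $\Gamma_n=\sup_{a_0\ne0}\|\delta_n\|/\|a_0\|$. The platoon is \emph{string stable} if $\sup_n\Gamma_n<\infty$. For random delays, it is \emph{mean-square string stable} if there is a constant $\Gamma$ such that $\E\|\delta_n\|^2\le\Gamma^2\|a_0\|^2$ for all $n$ and all deterministic $a_0$.
\end{defi}

\begin{defi}\label{def:T}
The \emph{passage times} and the \emph{time constant} of the platoon are
\begin{equation}\label{eq:T}
T_0=0,\qquad T_n=\tau_n+\min_{m\in I_n}T_m,\qquad \mu=\limsup_{n\to\infty}\frac{T_n}{n}.
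\end{equation}
\end{defi}

Thus $T_n$ is the least value of $\tau_{i_1}+\dots+\tau_{i_k}$ over the chains $0=i_0<\dots<i_k=n$ whose steps are at most $r$. We have
\begin{equation}\label{eq:Tlip}
|T_n-T_{n-1}|\le\tau_0.
\end{equation}
Indeed, $T_n\le T_{n-1}+\tau_0$. In the other direction, a minimizer $m$ in \eqref{eq:T} either equals $n-1$ or lies in $I_{n-1}$, so $T_{n-1}\le T_m+\tau_0\le T_n+\tau_0$.

Let $T(m,n)$ be the passage time to $V_n$ when $V_m$ is taken as the leader. Concatenating chains gives $T(l,n)\le T(l,m)+T(m,n)$, so the subadditive ergodic theorem applies.

\begin{lemma}[\cite{kingman}]\label{lem:kingman}
If the $\tau_n$ are i.i.d., nonnegative and of finite mean, then $T_n/n$ converges almost surely and in $L^1$ to a constant $\mu_r$.
\end{lemma}

We also use the Poisson inequality in the following form.

\begin{lemma}[{cf.\ \cite[Chapter II]{garnett}}]\label{lem:bode}
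Let $F$ be bounded and continuous on $\CC$ and analytic in its interior. Suppose $F(s)=1-\theta s+O(|s|^2)$ as $s\to0$, with $\theta$ real. Then
\begin{equation}\label{eq:bode}
\theta\ge-\frac1\pi\int_{\mathbb R}\log|F(j\omega)|\,\frac{d\omega}{\omega^2}.
\end{equation}
The integral converges absolutely, and equality holds if $F$ is outer.
\end{lemma}

To obtain it, divide $\log|F(x)|\le\frac{x}{\pi}\int\log|F(j\omega)|\,(x^2+\omega^2)^{-1}d\omega$ by $x$ and let $x\downarrow0$. Recall that a bounded analytic function $F$ is outer if it is a finite product of analytic functions with positive real part, or if $|F(s)|\ge c/|1+s|$. We will often use
\begin{equation}\label{eq:logint}
\int_{\mathbb R}\log(1+b\omega^2)\,\frac{d\omega}{\omega^2}=\int_{\mathbb R}\log\Big(1+\frac{b}{x^2}\Big)dx=2\pi\sqrt b,\qquad b\ge0.
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Minimum time headway for an arbitrary sequence of delays}

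\subsubsection{A necessary condition for string stability}

\begin{theorem}\label{thm:nec}
For every sequence of delays, every admissible law and every $n\ge1$,
\begin{equation}\label{eq:nec}
\max_{1\le i\le n}\Gamma_i\ge\frac{(T_n-nh_w)_+^{5/2}}{2n\sqrt{5T_n}}.
\end{equation}
In particular, string stability requires $h_w\ge\mu$.
\end{theorem}

\begin{proof}
Fix $0<t_*\le T_n$ and consider the two maneuvers $a_0^\pm=\pm\mathbf 1_{[0,t_*]}$. A tilde denotes the difference between the two resulting motions.

We claim that $\tilde x_i=0$ on $[0,T_i]$ for every $i$. Suppose this holds for all smaller indices. Then the predecessors observed by $V_i$ move identically in both runs until time $T_i-\tau_i$. If $\tilde x_i=0$ on $[0,t]$ with $t\le T_i-\tau_i$, then $\tilde u_i=0$ on $[0,t]$, and hence $\tilde x_i=0$ on $[0,t+\tau_i]$. Finitely many such steps prove the claim.

Let $\mathcal E$ be convolution with the exponential probability density of mean $h_w$. It is a contraction of $L^2(0,t_*)$. By \eqref{eq:delta}, $x_i=\mathcal E(x_{i-1}+\delta_i)$. Therefore, on $[0,t_*]$,
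\[
0=\tilde x_n=\mathcal E^n\tilde x_0+\sum_{i=1}^n\mathcal E^{n-i+1}\tilde\delta_i .
\]
Since $\tilde x_0(t)=t_+^2$ for $t\le t_*$, Jensen's inequality gives $(\mathcal E^n\tilde x_0)(t)\ge(t-nh_w)_+^2$ there. Taking norms in $L^2(0,t_*)$, we obtain
\begin{equation}\label{eq:twoinputs}
\sum_{i=1}^n\big(\|\delta_i^+\|+\|\delta_i^-\|\big)\ge\frac{(t_*-nh_w)_+^{5/2}}{\sqrt5}.
\end{equation}
As $\|a_0^\pm\|=\sqrt{t_*}$, the choice $t_*=T_n$ gives \eqref{eq:nec}. If $h_w<\mu$, the right side of \eqref{eq:nec} grows linearly along a subsequence.
\end{proof}

\subsubsection{The first-mover law and its stability analysis}

Write the usual CACC input of a vehicle at position $x$ that follows a vehicle at position $z$ as
\[
\mathcal C[x,z]=k_a\ddot z-k_v(\dot x-\dot z)-k_p(x-z+h_w\dot x).
\]
Let $t_m=\inf\{t:v_m(t)\ne0\}$ be the time at which $V_m$ leaves the steady motion. Under the \emph{first-mover law}, $V_n$ applies $u_n=0$ until one of the vehicles it observes has left the steady motion. Let $p=p(n)\in I_n$ be the first to do so, with ties resolved in favor of the largest index. From then on, $V_n$ replaces the $n-p-1$ vehicles in between by simulated vehicles that have no delay, and follows the last of them:
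\begin{equation}\label{eq:law}
z_p=x_p,\qquad \ddot z_m=\mathcal C[z_m,z_{m-1}]\quad(p<m<n),\qquad u_n=\mathcal C[x_n,z_{n-1}].
\end{equation}
The $z_m$ are internal states of $V_n$ and start from zero. This law is admissible, is the same for all vehicles, and does not involve the delays.

\begin{theorem}\label{thm:suf}
Let $0<\beta<h_w$ and $0<\eps\le(h_w-\beta)/(48\max(h_w,\tau_0)^2)$. Use the first-mover law with
\begin{equation}\label{eq:gains}
k_a=1-\tfrac23(2h_w+\beta)\eps,\qquad k_v=2\eps-h_w\eps^2,\qquad k_p=\eps^2 .
\end{equation}
Then the following hold for every sequence of delays in $(0,\tau_0]$ and every $n\ge1$.
\begin{enumerate}[(a)]
\item The feedback loop of every real and every simulated vehicle is exponentially stable.
\item $\|a_n\|\le\exp\big(2\eps(T_n-\beta n)_+\big)\|a_0\|$.
\item With $R=\sup_{m\ge0}(T_m-\beta m)$ and a constant $C=C(h_w,\beta,\eps,\tau_0)$,
\[
\|\delta_n\|+\sup_t|\delta_n(t)|\le Ce^{2\eps R}\|a_0\|.
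\]
\end{enumerate}
If $\mu<\beta$, then $R<\infty$, so the platoon is string stable. Hence $\mu$ is the infimum of the headways at which some admissible law is string stable.
\end{theorem}

\begin{proof}
Put $\eta=(h_w-\beta)/3$ and $b=h_w-\eta=\beta+2\eta$, so that $k_a=1-2b\eps$. The bound on $\eps$ gives
\begin{equation}\label{eq:small}
\eps\max(h_w,\tau_0)^2\le\eta/16,\qquad \eps\max(h_w,\tau_0)\le1/48 .
\end{equation}
In particular, the three gains are positive. A vehicle with delay $\tau\in[0,\tau_0]$ and input $\mathcal C[x,z]$ satisfies $\hat x=H(s;\tau)\hat z$, where
\[
H(s;\tau)=\frac{k_as^2+k_vs+k_p}{\mathcal D(s;\tau)},\qquad \mathcal D(s;\tau)=s^2e^{\tau s}+2\eps s+\eps^2 .
\]

\textbf{Step 1: Internal stability.} Let
\begin{equation}\label{eq:P}
P(s)=\frac{2\eps s+\eps^2}{(s+\eps)^2},\qquad\text{so that}\qquad |P(s)|\le\frac{2\eps}{|s+\eps|}\quad\text{on }\CC.
\end{equation}
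Then $\mathcal D=e^{\tau s}(s+\eps)^2[1+P(e^{-\tau s}-1)]$, and $|P(e^{-\tau s}-1)|\le2\eps\tau_0<1$ on $\CC$. So $\mathcal D$ has no zero in $\CC$. The loop is of retarded type, and (a) follows.

\textbf{Step 2: The law selects optimal chains.} Let $a_0\ne0$. The only solution of $k_a\ddot z+k_v\dot z+k_pz=0$ with zero initial data is zero. Hence a simulated vehicle keeps the steady motion on $[0,t]$ if and only if its predecessor does. Likewise, $V_n$ keeps it on $[0,t+\tau_n]$ if and only if $z_{n-1}=0$ on $[0,t]$. Thus $t_n=t_{p(n)}+\tau_n$, and by induction $t_n=t_0+T_n$.

It follows that $p(n)$ is the largest minimizer in \eqref{eq:T}, whatever the maneuver. Therefore $\hat x_n=G_n\hat x_0$, with
\begin{equation}\label{eq:product}
G_n(s)=\prod_{i=1}^nH(s;\tau_{n,i}),\qquad \sum_{i=1}^n\tau_{n,i}=T_n .
\end{equation}
Here $\tau_{n,i}=\tau_i$ if $i$ lies on the chain $n,p(n),p(p(n)),\dots$, and $\tau_{n,i}=0$ otherwise.

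\textbf{Step 3: A bound that is affine in the delay.} Let $y=\omega^2/(\omega^2+\eps^2)$. Expanding the numerator and using \eqref{eq:small} gives
\begin{align*}
|H(j\omega;0)|^2&=1-4b\eps(1-b\eps)y^2-\eps(4\eta-h_w^2\eps)y(1-y)\\
&\le1-4\eps(\beta+\tfrac32\eta)y^2-2\eps\eta\,y(1-y).
\end{align*}
Since $\omega\sin\tau\omega\le\tau\omega^2$ and $\cos\tau\omega\le1$, we also have
\begin{align}
|\mathcal D(j\omega;\tau)|^2&=\omega^4+4\eps^2\omega^2+\eps^4-4\eps\omega^3\sin\tau\omega-2\eps^2\omega^2\cos\tau\omega\nonumber\\
&\ge(\omega^2+\eps^2)^2(1-4\eps\tau y^2).\label{eq:Dbound}
\end{align}
Moreover, $-\log(1-4\eps\tau y^2)\le4\eps\tau y^2/(1-4\eps\tau)\le4\eps(\tau+\eta/2)y^2$. Combining these estimates,
\[
\log|H(j\omega;\tau)|^2\le4\eps(\tau-\beta)y^2-2\eps\eta y .
\]
Summing over the factors in \eqref{eq:product} yields
\begin{equation}\label{eq:Gbound}
|G_n(j\omega)|\le\exp\big(2\eps(T_n-\beta n)_+-\eps\eta ny\big).
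\end{equation}
This proves (b).

\textbf{Step 4: Spacing errors.} We have $\hat\delta_n=\Delta_n\hat a_0$, where
\begin{equation}\label{eq:Delta}
\Delta_n(s)=\frac{(1+h_ws)G_n(s)-G_{n-1}(s)}{s^2}.
\end{equation}
The chains of $V_n$ and $V_{n-1}$ may be disjoint over a long stretch, so the cancellation at $s=0$ needs an argument. Uniformly in $\tau\in[0,\tau_0]$,
\[
H(s;0)=1-h_ws+O(s^2),\qquad
\frac{H(s;0)}{H(s;\tau)}=1+\frac{s^2(e^{\tau s}-1)}{(s+\eps)^2}=\exp\Big(\frac{\tau s^3}{\eps^2}+O(s^4)\Big).
\]
Consequently, on a disc $|s|\le\omega_0$ that does not depend on $n$,
\[
(1+h_ws)G_n=e^{\zeta}G_{n-1},\qquad \zeta=O(s^2)-\frac{(T_n-T_{n-1})s^3}{\eps^2}+O(ns^4).
\]
In particular, $\Delta_n$ is analytic at $0$ and is a stable transfer function.

By \eqref{eq:Tlip}, $|\zeta|\le C\omega^2(1+n\omega^2)$ at $s=j\omega$. Now use $|e^\zeta-1|\le|\zeta|\max(1,|e^\zeta|)$ and \eqref{eq:Gbound}. For $|\omega|\le\omega_0$ we get
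\[
|\Delta_n(j\omega)|\le C(1+n\omega^2)e^{-cn\omega^2}e^{2\eps R}\le Ce^{2\eps R}.
\]
For $|\omega|\ge\omega_0$, \eqref{eq:Gbound} directly gives $|\Delta_n(j\omega)|\le Ce^{2\eps R}/|\omega|$. So both the $H^\infty$ norm and the $H^2$ norm of $\Delta_n$ are at most $Ce^{2\eps R}$, which proves (c). The last assertion follows from (c) and Theorem~\ref{thm:nec}.
\end{proof}

If all delays equal $\tau_0$, then $T_n=\tau_0\lceil n/r\rceil$ and $\mu=\tau_0/r$. The orders smaller than $1/r$ obtained below are therefore due to the differences between the delays. Definition~\ref{def:ss} alone does not produce them.

\subsection{Minimum time headway for random delays}

From now on the delays are i.i.d.\ copies of a random variable $\tau\in(0,\tau_0]$, and $\tau_-=\operatorname{ess\,inf}\tau$. Let $h_r^*$ be the infimum of the headways at which some admissible law is mean-square string stable.

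\begin{theorem}\label{thm:random}
For i.i.d.\ delays the following hold.
\begin{enumerate}[(a)]
\item $h_r^*=\mu_r$. If $\mu_r<\beta<h_w$ and $\eps$ is small enough, the first-mover law is string stable both almost surely and in mean square.
\item For $1\le q\le r$,
\[
\frac{\tau_-}{r}\le\mu_r\le\frac{\E\min(\tau_1,\dots,\tau_q)}{r-q+1}.
\]
In particular, $\mu_r\le\E\tau/r$, and $r\mu_r\to\tau_-$ as $r\to\infty$.
\item If $\PP(\tau\le t)/t\to f_0\in(0,\infty)$ as $t\downarrow0$, then $r^2\mu_r\to2/f_0$.
\item If $\tau$ is uniform on $(0,\tau_0]$, then $\mu_r\le2\tau_0/(r(r+1))$ for every $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

\subsection{CACC+ with a fixed linear law}

The first-mover law is nonlinear because it makes a selection. We now determine the order of the headway when no selection is allowed.

\begin{defi}\label{def:linear}
A \emph{fixed linear law} is an admissible law of the form
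\[
\hat u_n=\sum_{m\in I_n}N_{nm}(s)\hat x_m-K_n(s)\hat x_n .
\]
The transfer functions are real and are meromorphic in a neighborhood of $\CC$. They may depend on $n$, $r$, $h_w$ and the distribution of $\tau$, but not on the realized delays. For each $n$ we require:
\begin{enumerate}[(i)]
\item For all $\tau\in(0,\tau_0]$, the function $\mathcal D_n(s;\tau)=s^2e^{\tau s}+K_n(s)$ has no zero in $\CC$, and the ratios $N_{nm}/\mathcal D_n$ are bounded on $\CC$ uniformly in $\tau$.
\item $|K_n(j\omega)|<\omega^2$ for all large $|\omega|$.
\end{enumerate}
We write $h_r^{\rm lin}$ for the infimum of the headways at which some fixed linear law is mean-square string stable.
\end{defi}

Condition (i) expresses robust internal stability. Condition (ii) says that a vehicle feeds back its own acceleration with high-frequency gain below one. It is automatic for the CACC+ laws of \cite{ma}, where $K_n$ has degree one. No bound is placed on the order of the filters or on the size of the other gains.

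\subsubsection{A necessary condition for string stability}

\begin{theorem}\label{thm:linnec}
Suppose that $\tau$ has a density $f$ which, extended by zero, has total variation $W<\infty$ on $\mathbb R$. Then for every $r\ge1$,
\[
h_r^{\rm lin}\ge\frac{\log2}{5\pi^2\,W\,r^{3/2}} .
\]
\end{theorem}

The idea is that each delay randomizes the phase of a fast oscillation. Above a frequency of order $\sqrt r$, no linear combination of $r$ predecessors can restore that phase, so the mean response decays along the platoon. The Bode integral converts this decay into headway.

\begin{proof}
Take a fixed linear law that is mean-square string stable with constant $\Gamma$. Then $\hat x_n=G_n\hat x_0$, where $G_0=1$ and
\[
G_n=Z_nY_n,\qquad Z_n=\frac1{\mathcal D_n(s;\tau_n)},\qquad Y_n=\sum_{m\in I_n}N_{nm}G_m .
\]
The variable $Y_n$ depends only on $\tau_1,\dots,\tau_{n-1}$. By (i), $X_n=\E G_n$ is bounded and continuous on $\CC$ and analytic in its interior. Write $\|Y\|_{\PP}=(\E|Y|^2)^{1/2}$ and $\Omega=10\pi W\sqrt r$. Since $W\ge2/\tau_0$, we have $\Omega>2\pi/\tau_0$.

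\textbf{Step 1: Consequences of string stability.} Define $\Delta_n$ by \eqref{eq:Delta}. Parseval's identity and continuity give $\|\Delta_n(j\omega)\|_{\PP}\le\Gamma$ for all $\omega\ne0$. The function $\E\Delta_n$ is bounded outside any neighborhood of $0$ and is $O(|s|^{-2})$ at $0$. By the Phragm\'en--Lindel\"of principle, $|\E\Delta_n|\le\Gamma$ throughout $\CC\setminus\{0\}$. Iterating $(1+h_ws)G_n=G_{n-1}+s^2\Delta_n$, we obtain
\begin{equation}\label{eq:kin}
|X_n(s)-(1+h_ws)^{-n}|\le n\Gamma|s|^2,\qquad \|G_n(j\omega)\|_{\PP}\le1+n\Gamma\omega^2 .
\end{equation}
In particular, $X_n(s)=1-nh_ws+O(|s|^2)$.

\textbf{Step 2: One vehicle at a high frequency.} Fix $s=j\omega$ with $|\omega|\ge\Omega$. We show that
\begin{equation}\label{eq:snr}
|\E Z_n|^2\le\frac{\Var Z_n}{9r}.
\end{equation}
For $|\omega|\ge2\pi/\tau_0$, the number $e^{j\omega\tau}$ covers the unit circle as $\tau$ ranges over $(0,\tau_0]$. So (i) excludes $|K_n(j\omega)|=\omega^2$ on this range. By (ii) and continuity, $|K_n(j\omega)|<\omega^2$ on all of it. The function $g(t)=1/\mathcal D_n(j\omega;t)$ is then a series in $e^{-jk\omega t}$, $k\ge1$. Hence its mean over the period $\ell=2\pi/|\omega|$ is zero. Let $\bar g^2$ be the mean of $|g|^2$ over a period.

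The periodized density $f_\ell(t)=\ell\sum_kf(t+k\ell)$ is a Riemann sum for $\int f=1$. Therefore $|f_\ell-1|\le\kappa$, where $\kappa=\ell W\le1/(5\sqrt r)$. It follows that
\[
|\E Z_n|=\Big|\frac1\ell\int_0^\ell g\,(f_\ell-1)\,dt\Big|\le\kappa\bar g,\qquad \E|Z_n|^2\ge(1-\kappa)\bar g^2 .
\]
So $\Var Z_n\ge(1-\kappa-\kappa^2)\bar g^2\ge\bar g^2/2$. Since $2\kappa^2\le1/(9r)$, this gives \eqref{eq:snr}.

\textbf{Step 3: Decay of the mean response.} Keep $\omega$ fixed. Let $c_n=|\E Y_n|/\|Y_n\|_{\PP}\le1$, with $c_n=0$ if $Y_n=0$ almost surely. The variables $\xi_m=(Z_m-\E Z_m)Y_m$ are martingale differences, so they are orthogonal and have mean zero. By \eqref{eq:snr},
\[
|\E Z_m|\,\|Y_m\|_{\PP}\le\frac{\|\xi_m\|_{\PP}}{3\sqrt r}.
\]
For $n>r$, write
\[
Y_n=\sum_{m\in I_n}N_{nm}\xi_m+\sum_{m\in I_n}N_{nm}(\E Z_m)Y_m .
\]
The first sum has mean zero and norm $A=(\sum_m|N_{nm}|^2\|\xi_m\|_{\PP}^2)^{1/2}$. By the Cauchy--Schwarz inequality, the second has norm at most $A/3$, and its mean has modulus at most $(A/3)\max_{m\in I_n}c_m$. Hence $c_n\le\frac12\max_{m\in I_n}c_m$, and so $c_n\le2^{1-n/r}$. As $Z_n$ and $Y_n$ are independent, $|X_n|\le c_n\|G_n\|_{\PP}$. With \eqref{eq:kin}, this gives
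\begin{equation}\label{eq:decay}
|X_n(j\omega)|\le2^{1-n/r}(1+n\Gamma\omega^2),\qquad|\omega|\ge\Omega .
\end{equation}

\textbf{Step 4: The Bode integral.} Apply Lemma~\ref{lem:bode} to $X_n$. Use \eqref{eq:kin} for $|\omega|<\Omega$, \eqref{eq:decay} for $|\omega|\ge\Omega$, and \eqref{eq:logint}. The result is
\[
nh_w\ge\Big(\frac nr-1\Big)\frac{2\log2}{\pi\Omega}-2\sqrt{n\Gamma}.
\]
Dividing by $n$ and letting $n\to\infty$ proves the theorem.
\end{proof}

\subsubsection{A matching sufficient condition}

\begin{theorem}\label{thm:linsuf}
For i.i.d.\ delays the following hold.
\begin{enumerate}[(a)]
\item Suppose that $\tau$ is uniform on $(0,\tau_0]$, or that it has a Lipschitz density $f$ on $[0,\tau_0]$ with $f(0)>f(\tau_0)$. Then $h_r^{\rm lin}\le Cr^{-3/2}$ for all $r\ge4$, where $C$ depends only on the distribution.
\item Suppose that $\tau$ has a nonincreasing density on $(\tau_-,\tau_0]$. Then $rh_r^{\rm lin}\to\tau_-$ as $r\to\infty$.
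\end{enumerate}
In both cases the law can be chosen to be the same for all vehicles $V_n$ with $n>r$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

The distributions in part (a) also satisfy the hypotheses of Theorems~\ref{thm:random}(c) and~\ref{thm:linnec}. For them, as $r\to\infty$,
\[
h_r^*\sim\frac{2}{f(0)\,r^2},\qquad cr^{-3/2}\le h_r^{\rm lin}\le Cr^{-3/2}.
\]

\section{An Example and Discussion}\label{sec:example}

\subsection{Uniformly distributed delays}

Let $\tau$ be uniform on $(0,\tau_0]$. For $r=1$, the law of large numbers gives $\mu_1=\tau_0/2$.

For $r=2$ the time constant can be found from a distributional recursion of the kind used for weighted independent sets in \cite{gamarnik}. Take $\tau_0=1$, and put $m_n=\min(T_n,T_{n-1})$ and $S_n=T_n-m_n$. Then
\[
S_{n+1}=(\tau_{n+1}-S_n)_+,\qquad m_{n+1}-m_n=\tau_{n+1}-S_{n+1}.
\]
From any state, the Markov chain $S_n$ reaches $0$ within two steps with probability at least $1/16$. It is therefore ergodic. Its stationary distribution function $\Phi$ is characterized by $\Phi(x)=\E\min(1,x+S)$ on $[0,1]$, that is, by $\Phi'(x)=\Phi(1-x)$ and $\Phi(1)=1$. The solution is $\Phi(x)=\sin x+\frac{1-\sin1}{\cos1}\cos x$, and $\E S=\Phi(0)$. Hence
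\[
\mu_2=\Big(\frac12-\frac{1-\sin1}{\cos1}\Big)\tau_0\approx0.2066\,\tau_0 .
\]

The table below uses $\tau_0=0.5$\,s, the value in the example of \cite{ma}. Its entries are headways in seconds, computed from the formulas above and from Theorem~\ref{thm:random}(d).

\begin{center}
\smallskip
\begin{tabular}{l|ccccc}
$r$ & 1 & 2 & 3 & 5 & 10\\\hline
Infimum of \eqref{eq:source} & 0.500 & 0.333 & 0.250 & 0.167 & 0.091\\
All laws, all delays equal to $\tau_0$ & 0.500 & 0.250 & 0.167 & 0.100 & 0.050\\
All laws, uniform delays & 0.250 & 0.103 & $\le0.084$ & $\le0.034$ & $\le0.010$
\end{tabular}
\smallskip
\end{center}

\subsection{Scope of the results}

The results identify the limit that string stability imposes. Collision avoidance under emergency braking is a separate constraint and may require a larger headway. String stability here is a uniform bound, which is weaker than the vehicle-by-vehicle attenuation required in \cite{ma}. We make no claim at $h_w=\mu$, and the gains $k_v,k_p$ in \eqref{eq:gains} become small as $h_w$ approaches $\mu$.

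The only excitation considered is the leader's maneuver, and the first-mover law assumes that the onset of motion is detected exactly. Forwarding of commands or other messages is outside the model, as it is in \cite{ma}.

The orders $r^{-2}$ and $r^{-3/2}$ require delays arbitrarily close to zero. When $\tau_->0$, the relevant statements are Theorems~\ref{thm:random}(b) and~\ref{thm:linsuf}(b), in which the smallest delay takes the place of the largest. The constants in Theorems~\ref{thm:linnec} and~\ref{thm:linsuf}(a) do not match, and the filters of Appendix~\ref{app:B} are generally not rational. The lower bound for fixed linear laws is proved for mean-square string stability only.

\section{Conclusion}\label{sec:conclusion}

Under exact motion feedback from $r$ predecessors, the infimum of the string stable headways is the time per vehicle that a maneuver needs to travel along the fastest chain of vehicles. A CACC law that follows the first predecessor to react achieves every larger headway without knowing the individual delays. For independent uniform delays the infimum is asymptotic to $2\tau_0/r^2$. For fixed linear laws, in mean square, it has order $\tau_0/r^{3/2}$. Both are of smaller order than the limit $\tau_0/r$ for identical delays. It remains open to find the sharp constant for fixed linear laws, to decide whether the exponent $3/2$ persists for almost sure string stability, and to make the selection of the first mover robust to noise.

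\appendix

\section{}\label{app:A}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
\textbf{Step 1: Part (a).} Suppose $h_w<\mu_r$, and choose $b\in(h_w,\mu_r)$. By Lemma~\ref{lem:kingman}, the event $T_n\ge bn$ has probability tending to one. On this event \eqref{eq:twoinputs} holds with $t_*=bn$. Mean-square string stability would then give
\[
2n\Gamma\sqrt{bn}\ge\PP(T_n\ge bn)\,\frac{((b-h_w)n)^{5/2}}{\sqrt5},
\]
which fails for large $n$.

Now let $\mu_r<\beta<h_w$, and choose $L$ with $\E T_L<\beta L$. The sums
\[
S_k=\sum_{i=0}^{k-1}\big(T(iL,(i+1)L)-\beta L\big)
\]
form a random walk with bounded steps of negative mean. So $\E e^{\lambda S_1}<1$ for some $\lambda>0$. By subadditivity, $R\le L\tau_0+\sup_{k\ge0}S_k$. Hence
\[
\E e^{\lambda R}\le e^{\lambda L\tau_0}\sum_{k\ge0}\big(\E e^{\lambda S_1}\big)^k<\infty .
\]
When $4\eps\le\lambda$, Theorem~\ref{thm:suf}(c) gives $\E\sup_n\Gamma_n^2<\infty$. This implies both kinds of string stability.

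\textbf{Step 2: Part (b).} Call $A\subset\{1,\dots,n\}$ a \emph{relay set} if it contains $n$ and meets every $r$ consecutive integers in $\{1,\dots,n\}$. Then $T_n$ is the least total delay of a relay set. Such a set has at least $n/r$ elements, which gives the lower bound.

For the upper bound, start a block of $q$ consecutive integers at each multiple of $r-q+1$. Any $r$ consecutive integers contain a block. So $n$ and the fastest vehicle of each block contained in $\{1,\dots,n\}$ form a relay set. Take expectations, divide by $n$, and let $n\to\infty$. Letting $r\to\infty$ and then $q\to\infty$ shows that $r\mu_r\to\tau_-$.

\textbf{Step 3: Exponential weights and part (d).} Write $\mu_r(w)$ for the time constant of i.i.d.\ weights distributed as $w$. Let $E$ be exponential with mean one. We claim that
\begin{equation}\label{eq:exp}
\mu_r(E)=\frac2{r(r+1)}.
\end{equation}
Think of site $n$ as starting a clock at time $\min_{m\in I_n}T_m$ and being reached when the clock rings. Suppose the largest site reached so far is $x$. Then the clocks of $x+1,\dots,x+r$ are running, and no later clock has started. By lack of memory, $x$ increases after an exponential time of mean $1/r$, by an amount uniform on $\{1,\dots,r\}$, independently of the past. The law of large numbers along these jumps gives \eqref{eq:exp}.

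The variable $\tau_0(1-e^{-E})$ is uniform on $(0,\tau_0)$ and is at most $\tau_0E$. This proves (d).

\textbf{Step 4: Large weights hardly matter.} Let $w\ge0$ have finite mean, and let $b>0$, $r\ge2$ and $q=\lfloor r/2\rfloor$. We show that
\begin{equation}\label{eq:trunc}
0\le\mu_r(w)-\mu_r(\min(w,b))\le5\,\PP(w>b/5)^{q-1}\,\E w .
\end{equation}
Divide the positive integers into consecutive blocks of length $q$, and let $M_B$ be the least weight in block $B$. Take a relay set that is optimal for the truncated weights. Replace each element $i\ne n$ with $w_i>b$ by the minimizers of all blocks contained in $[i-r+1,i+r-1]\cap[1,n]$. There are at most five such blocks. Any $r$ consecutive integers in $[1,n]$ that include $i$ contain one of them, so the new set is again a relay set.

The truncated weight of $i$ was $b$. Its replacements weigh at most $b+\sum_B(M_B-b/5)_+$, where the sum is over those blocks. Summing the excess over all $i\le n$, we see that the two expected passage times differ by at most $\E w+5n\,\E(M_B-b/5)_+$. Finally,
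\[
\E(M_B-b/5)_+=\int_{b/5}^\infty\PP(w>t)^q\,dt\le\PP(w>b/5)^{q-1}\E w,
\]
and \eqref{eq:trunc} follows.

\textbf{Step 5: Part (c).} Let $0<\lambda_1<f_0<\lambda_2$. For some $b>0$ and all $t\in[0,b]$,
\[
1-e^{-\lambda_1t}\le\PP(\tau\le t)\le1-e^{-\lambda_2t}.
\]
So $\min(\tau,b)$ lies stochastically between $\min(E/\lambda_2,b)$ and $\min(E/\lambda_1,b)$. By \eqref{eq:trunc}, truncation changes each of the three time constants by an amount exponentially small in $r$. With \eqref{eq:exp}, all limit points of $r^2\mu_r$ lie in $[2/\lambda_2,2/\lambda_1]$. Let $\lambda_1,\lambda_2\to f_0$.
\end{proof}

\section{}\label{app:B}

The law constructed here averages over the $q$ most distant predecessors and approximately inverts the mean response of the fleet. An inner loop, which feeds back the vehicle's own acceleration through a filter $\rho$, is used to make that mean response invertible.

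Let $\rho$ be real and analytic in a neighborhood of $\CC$, with $\sup_{\CC}|\rho|<1$. Define
\begin{equation}\label{eq:Z}
Z_\tau(s)=\frac{1-\rho(s)}{e^{\tau s}-\rho(s)},\qquad \bar Z=\E Z_\tau,\qquad \sigma^2(\omega)=\Var Z_\tau(j\omega).
\end{equation}
On $\CC$ we have $|Z_\tau-1|\le C\min(|s|,1)$, with $C$ depending on $\rho$ and $\tau_0$. Hence $\sigma^2\le C\min(\omega^2,1)$.

\begin{lemma}\label{lem:design}
Let $2\le q\le r/2$, and suppose that $e^{\tau_-s}\bar Z(s)$ is outer. Then
\begin{equation}\label{eq:theta}
\theta_q=\tau_-+\frac1{2\pi}\int_{\mathbb R}\log\Big(1+\frac{8\sigma^2(\omega)}{q|\bar Z(j\omega)|^2}\Big)\frac{d\omega}{\omega^2}
\end{equation}
is finite. If $(r-q+1)h_w>\theta_q$, there is a mean-square string stable fixed linear law that is the same for all $n>r$.
\end{lemma}

\begin{proof}
Put $l_0=r-q+1$, $J=\{l_0,\dots,r\}$ and $\eta=l_0h_w-\theta_q$.

\textbf{Step 1: The equalizer.} The function $\Psi(\omega)=|\bar Z(j\omega)|^2+8\sigma^2(\omega)/q$ is even and real analytic, with $\Psi(0)=1$. It is comparable to $\E|Z_\tau(j\omega)|^2$, so it is bounded above and away from zero. Let $Q_0$ be the real outer function with $|Q_0(j\omega)|^2=1/\Psi(\omega)$ that is positive on the positive axis. It is bounded and $Q_0(0)=1$. It extends analytically across the imaginary axis because $\log\Psi$ is real analytic. Applying Lemma~\ref{lem:bode} to $Q_0$ and to $e^{\tau_-s}\bar Z$ shows that $\theta_q$ is finite and that
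\begin{equation}\label{eq:Q0}
Q_0\bar Z=1-\theta_qs+O(s^2).
\end{equation}

\textbf{Step 2: The law and its internal stability.} Assume $\eta>0$. Let $b\ge\eta$ and $\eps>0$ be parameters to be chosen, and let $P$ be as in \eqref{eq:P}. Set
\[
U_\tau=P(Z_\tau-1),\qquad \bar U=\E U_\tau,\qquad \Lambda=\frac{1+(b-\eta)s}{1+bs},\qquad Q=\Lambda Q_0(1+\bar U).
\]
The law is
\begin{align*}
\hat z_n&=\frac{Q}{q}\sum_{l\in J}e^{-(l-l_0)h_ws}\hat x_{n-l},\\
\hat u_n&=\rho s^2\hat x_n+(1-\rho)\big[s^2\hat z_n+(2\eps s+\eps^2)(\hat z_n-\hat x_n)\big].
\end{align*}
For negative indices we put $\hat x_{-k}=\big(1+kh_ws/(1+h_ws)\big)\hat x_0$. These signals are needed only by vehicles that observe the leader.

The characteristic function is $(e^{\tau s}-\rho)(s+\eps)^2(1+U_\tau)$. By \eqref{eq:P}, $|U_\tau|\le C\eps$ on $\CC$. We take $\eps$ small enough that $|U_\tau|\le1/4$ for all $\tau\in(0,\tau_0]$. Then $\hat x_n=Z_{\tau_n}\hat z_n/(1+U_{\tau_n})$, and both conditions of Definition~\ref{def:linear} hold.

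\textbf{Step 3: Mean and variance of one stage.} Define
\[
B_\tau=\frac{(1+\bar U)Z_\tau}{1+U_\tau}=\bar Z+\frac{(1-P)(Z_\tau-\bar Z)}{1+U_\tau},\qquad M_\tau=e^{l_0h_ws}\Lambda Q_0B_\tau .
\]
Since $1-P=s^2/(s+\eps)^2$, \eqref{eq:Q0} shows that, uniformly in $\tau$,
\begin{equation}\label{eq:Mflat}
M_\tau=1+O(s^2).
\end{equation}
From here on let $s=j\omega$. We have $\Var B_\tau\le\E|B_\tau-\bar Z|^2\le2\sigma^2$. Also,
\[
|\E B_\tau-\bar Z|=\Big|(1-P)P\,\E\frac{(Z_\tau-\bar Z)^2}{(1+U_\tau)(1+\bar U)}\Big|\le2|P|\sigma^2\le C\min(\omega^2,\eps).
\]
Hence, with $C_1$ independent of $b$ and of small $\eps$,
\[
|Q_0|^2\Big(|\E B_\tau|^2+\frac4q\Var B_\tau\Big)\le1+C_1\min(\omega^2,\eps).
\]
On the other hand,
\[
|\Lambda|^2=1-\frac{\eta(2b-\eta)\omega^2}{1+b^2\omega^2}\le1-\frac12\min\Big(\eta b\omega^2,\frac\eta b\Big).
\]
Choose $b\ge2C_1/\eta$, and then $\eps\le\eta/(2bC_1)$. With $m=\E M_\tau$, we get $|m|^2+\frac4q\Var M_\tau\le1$. Therefore
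\begin{equation}\label{eq:smallgain}
|m|\le1,\qquad \Var M_\tau\le\frac q2(1-|m|).
\end{equation}

\textbf{Step 4: Propagation along the string.} Write $\hat x_n=G_n\hat x_0$ and $g_n=e^{nh_ws}G_n$. For $1-r\le n\le0$, the $g_n$ are deterministic, are bounded by a constant $C_2$, and equal $1+O(\omega^2)$. For $n\ge1$,
\[
g_n=M_{\tau_n}Y_n,\qquad Y_n=\frac1q\sum_{l\in J}g_{n-l}.
\]
Since $|m|\le1$, induction gives $|\E Y_n|\le C_2$. The variables $\xi_n=(M_{\tau_n}-m)Y_n$ are orthogonal, and
\[
Y_n-\E Y_n=\sum_{k=1}^{n-1}\gamma_k\xi_{n-k},\qquad \gamma_k=\sum_{i\ge1}m^{i-1}\PP(S_i=k),
\]
where $S_i$ is a random walk from $0$ with steps uniform on $J$. Its steps exceed $q$, so it visits the set $k-J$ at most once. Hence
\[
|\gamma_k|\le\frac1q\sum_{i\ge1}\PP(S_{i-1}\in k-J)\le\frac1q .
\]
If $|m|<1$, we also have $\sum_k|\gamma_k|\le1/(1-|m|)$. By \eqref{eq:smallgain}, $\Var M_\tau\sum_k|\gamma_k|^2\le1/2$. If $|m|=1$, then $\xi_n=0$. In both cases
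\[
\E|Y_n|^2\le C_2^2+\tfrac12\max_{1\le k<n}\E|Y_k|^2,
\]
so $\E|Y_n|^2\le2C_2^2$ for all $n$ and $\omega$. As $M_\tau$ is bounded on the imaginary axis, $\E|g_n|^2\le C$.

\textbf{Step 5: Spacing errors.} By \eqref{eq:Delta},
\begin{equation}\label{eq:Deltag}
|\Delta_n|=\omega^{-2}\,\big|(1+h_ws)e^{-h_ws}g_n-g_{n-1}\big| .
\end{equation}
Step 4 therefore bounds $\E|\Delta_n|^2$ for $|\omega|\ge1$.

For $|\omega|\le1$, let $d_n=g_n-g_{n-1}$, and define $p_k$ by
\[
p(z)=\sum_{k=0}^{r-1}p_kz^k=\frac{1-q^{-1}\sum_{l\in J}z^l}{1-z}.
\]
For $n\ge1$,
\[
\sum_{k=0}^{r-1}p_kd_{n-k}=g_n-Y_n=(M_{\tau_n}-1)Y_n .
\]
By \eqref{eq:Mflat}, the right side has $\|\cdot\|_{\PP}$ norm at most $C\omega^2$. The same bound holds for the initial values $d_{2-r},\dots,d_0$. The polynomial $p$ has no zero in the closed unit disc, because $J$ contains two consecutive integers and $p(1)>0$. So $1/p$ has absolutely summable Taylor coefficients, and $\|d_n\|_{\PP}\le C\omega^2$ for all $n$.

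Since $(1+h_ws)e^{-h_ws}=1+O(\omega^2)$, \eqref{eq:Deltag} now gives $\sup_{n,\omega}\E|\Delta_n(j\omega)|^2<\infty$. Each $\Delta_n$ is stable by Step 2 and \eqref{eq:Mflat}. Parseval's identity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linsuf}]
\textbf{Part (b).} Take $\rho=0$. The density of $\tau-\tau_-$ can be written almost everywhere as $t\mapsto\nu((t,\infty))$ for a positive measure $\nu$. Then
\[
e^{\tau_-s}\bar Z(s)=\frac1s\int(1-e^{-st})\,d\nu(t).
\]
Both factors have positive real part in the open right half-plane, so this function is outer. By dominated convergence in \eqref{eq:theta}, $\theta_q\to\tau_-$ as $q\to\infty$. Lemma~\ref{lem:design} with $q=\lfloor\sqrt r\rfloor$ gives $\limsup rh_r^{\rm lin}\le\tau_-$. The reverse inequality follows from Theorem~\ref{thm:random}(a) and (b).

\smallskip
\textbf{Part (a).} Here $\tau_-=0$, and we rescale time so that $\tau_0=1$. Take $q=\lfloor r/2\rfloor$. By Lemma~\ref{lem:design}, it suffices to find $\rho$ for which $\bar Z$ is outer and $\theta_q\le C/\sqrt q$, with $C$ independent of $q$. We take $\rho=1/(1+\alpha)$ with $\inf_{\CC}\re\alpha>0$. Then
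\begin{equation}\label{eq:L}
Z_\tau=\frac{\alpha e^{-s\tau}}{\alpha+1-e^{-s\tau}}=\frac\alpha s\,\frac{\partial L_\tau}{\partial\tau},\qquad L_\tau=\log(\alpha+1-e^{-s\tau})-\log\alpha ,
\end{equation}
with principal logarithms.

\smallskip
\noindent\textbf{Case 1: $f$ is Lipschitz and $f(0)>f(1)$.} Let $\alpha$ be a small positive constant. For $s\in\CC\setminus\{0\}$, put $m=\min(|s|,1)$ and $\ell=\log(1+m/\alpha)$. The number $z=1-e^{-s\tau}$ satisfies $\re z\ge0$ and $|z|\le2m$. Hence $\re L_\tau\ge0$, and
\[
|\re L_\tau-\ell|=\Big|\log\frac{|\alpha+z|}{\alpha+m}\Big|\le\log2+\Big(\log\frac m{|z|}\Big)_+ .
\]

The integral of the right side over $\tau\in[0,1]$ is at most an absolute constant $C_0$. Indeed, if $\re s\ge m/2$, then $|z|\ge1-e^{-m\tau/2}\ge m\tau/4$. Otherwise $\omega=|\im s|\ge m/2$, and $|z|\ge|\sin\omega\tau|$. This is at least $m\tau/4$ when $\omega\le1$. When $\omega>1$, the integral of $-\log|\sin\omega\tau|$ is bounded by periodicity.

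Integrating by parts in \eqref{eq:L}, we find
\[
\re\frac{s\bar Z}\alpha=f(1)\re L_1-\int_0^1f'(\tau)\re L_\tau\,d\tau\ge(f(0)-f(1))\ell-C_0\|f'\|_\infty .
\]
Choose $A$ so large that the right side is at least $1$ whenever $\ell\ge\log(1+A)$. If $\alpha\le1/A$, then $|\bar Z(s)|\ge\alpha/|s|$ for $|s|\ge A\alpha$.

For the remaining values write $s=\alpha w$ with $|w|\le A$. As $\alpha\to0$, $Z_\tau(\alpha w)\to1/(1+w\tau)$ uniformly, and the limit has real part at least $(1+A)^{-2}$. We can therefore fix $\alpha$, independently of $q$, so that
\[
|\bar Z(s)|\ge\frac c{|1+s|}\qquad\text{on }\CC .
\]
Then $\bar Z$ is outer and $\sigma^2/|\bar Z|^2\le C\omega^2$. By \eqref{eq:logint}, $\theta_q\le C/\sqrt q$.

\smallskip
\noindent\textbf{Case 2: $\tau$ is uniform.} Now $\bar Z$ vanishes at $2\pi jk$, $k\ne0$, for every $\alpha$. We limit the cost of these zeros by letting $\alpha$ depend on frequency:
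\[
\alpha(s)=\Big(\frac{1+s}{\Omega}\Big)^{1/2},\qquad\Omega=\sqrt q .
\]
On $\CC$ we have $\Omega^{-1/2}\le|\alpha|\le\sqrt2\re\alpha$. All constants in this case are absolute. By \eqref{eq:L},
\[
\bar Z=\frac{\alpha L_1}s=\alpha\cdot\frac1s\cdot(1-e^{-s})\cdot\int_0^1\frac{dt}{\alpha+t(1-e^{-s})}.
\]
The four factors have positive real part in the open right half-plane, so $\bar Z$ is outer.

Let $s=j\omega$ with $\omega>0$, and put $a=\min(|\alpha|,1)$ and $x=\operatorname{dist}(\omega,2\pi\mathbb Z)$. We have $e^{L_1}-1=(1-e^{-s})/\alpha$ and $|L_1|\ge\min(|e^{L_1}-1|/2,1)$. Therefore
\begin{equation}\label{eq:Zlower}
|\bar Z(j\omega)|\ge\frac{\min(x,a)}{\pi\omega}.
\end{equation}

For $\omega\le1$ we use $|Z_\tau|\le\sqrt2$ and $|Z_\tau-1|\le|1+\alpha|\,\omega/\re\alpha\le C\omega/a$. With \eqref{eq:Zlower}, these give $\sigma^2/|\bar Z|^2\le C\omega^2/a^2\le C\Omega\omega^2$. This range therefore contributes at most $C/\Omega$ to \eqref{eq:theta}.

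For $\omega\ge1$, the mean of $|Z_\tau|^2$ over one period in $\tau$ is
\[
\frac{|\alpha|^2}{|1+\alpha|^2-1}=\frac{|\alpha|^2}{2\re\alpha+|\alpha|^2}\le a .
\]
Hence $\sigma^2\le(1+2\pi)a$. With $t=\omega/\Omega$, \eqref{eq:Zlower} gives
\begin{equation}\label{eq:split}
\log\Big(1+\frac{8\sigma^2}{q|\bar Z|^2}\Big)\le\log\Big(1+\frac{Ct^2}a\Big)+\log\Big(1+\frac{Ct^2a}{x^2}\Big).
\end{equation}
On this range $a$ is comparable to $\min(t^{1/2},1)$. The first term in \eqref{eq:split} contributes at most
\[
\frac C\Omega\int_0^\infty\log\big(1+C\max(t^{3/2},t^2)\big)\frac{dt}{t^2}\le\frac C\Omega .
\]

On $[1,\pi]$ the second term is at most the first. On the interval $|\omega-2\pi k|\le\pi$, $k\ge1$, we have $t^2a\le Cb_k^2$, where $b_k=\min((k/\Omega)^{5/4},k/\Omega)$. Furthermore,
\[
\int_{-\pi}^{\pi}\log\Big(1+\frac{Cb^2}{x^2}\Big)dx\le C\min(b,\sqrt b),
\]
by \eqref{eq:logint} for $b\le1$, and because the integral grows only logarithmically for $b\ge1$. These intervals therefore contribute at most
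\[
C\sum_{k\le\Omega}\frac1{k^2}\Big(\frac k\Omega\Big)^{5/4}+C\sum_{k>\Omega}\frac1{k^2}\Big(\frac k\Omega\Big)^{1/2}\le\frac C\Omega .
\]
The integrand in \eqref{eq:theta} is even, so $\theta_q\le C/\Omega=C/\sqrt q$, as required.
\end{proof}

\end{document}
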